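\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=24mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}

\title{\bfseries Prediction Limits of Soft State Abstractions:\\
A Short Proof through Expected Sample Variances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A soft state representation may omit information that is needed to forecast its own next value. Kumar and Kargaran quantified this through three lower confidence bounds on the best root-mean-square error of a linear predictor with bounded spectral norm. Their proof passes through population within-class variances, so it must account for the bias of the sample variances, which takes a class-occupancy calculation. We show that the population variances can be bypassed. One triangle inequality bounds the risk in terms of the \emph{expected sample variances}, and no bias remains to be controlled. All three bounds follow in a few lines, at the original confidence level and simultaneously for all norm limits. The class-centered bound also improves: its correction $C/M$, for $C$ classes and $M$ observations, disappears. Separately, we extend that bound to independent trajectories and give one certificate that dominates all three on every sample.
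\end{abstract}

\section{Introduction}

A soft abstraction describes a state by a probability vector over finitely many reference classes. When a fitted matrix forecasts this vector badly, the fault may lie with the fit or with the representation. A lower confidence bound on the error of the best admissible matrix can show that refitting will not help.

\citet{kk2026a}, cited below as KK, construct such \emph{certificates} from variation within classes. If the states of one class have nearby coordinates but widely spread successors, a matrix of moderate norm cannot reproduce the spread. Their main result makes this quantitative in three forms: label-based (KK, Proposition~2.2), class-centered (KK, Proposition~2.3), and prototype-based (KK, Corollary~2.4). This paper gives one short proof of all three.

\subsection{From sample variances directly to a risk bound}

Let $\widehat s$ and $\widehat t$ be the within-class sample variances of the successor and current coordinates. The original proof has three layers. It bounds the risk in terms of two population variances. It compares those variances with $\E\widehat s$ and $\E\widehat t$, which for $\widehat t$ involves the binomial law of each class count. Finally, it applies concentration inequalities.

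We replace the first two layers by the inequality
\[
\sqrt{\E\widehat s}\ \le\ R(B)^{1/2}+\|B\|_2\sqrt{\E\widehat t},
\]
where $R(B)$ is the population mean squared error of the matrix $B$. It holds at every sample size with no remainder. Estimating the class means shrinks both sample variances, but the same centering is applied to inputs and successors, and centering cannot lengthen the vector of prediction residuals.

\subsection{Contributions and scope}

\textbf{A shorter proof at full strength.}
Theorem~\ref{thm:main} contains the three certificates of KK, with the term $C/M$ removed from the class-centered one. Its proof uses no conditional expectation, class probability, or bias estimate. It quotes only two textbook tail inequalities, both of which the original proof also needs.

\medskip\noindent\textbf{Two consequences.}
Corollary~\ref{cor:traj} covers independent trajectories. Proposition~\ref{prop:single} gives a certificate that is at least as large as all three, even when the prototypes are fitted to the evaluation data. Neither is used in the main proof. We do not revisit the separate results of KK on reconstruction scores, upper bounds, or Koopman closure.

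\subsection{Related work and positioning}

\paragraph{Certificates from within-class variation.}
The certificates are due to KK, and theirs is the only earlier proof we know. We keep their comparison with a class-wise constant prediction and their choice of tail inequalities. They also observe that the comparison works on a fixed sample, and use this to bound their certificates by the minimum empirical error (KK, Section~2.5). Our step is to average the sample comparison and let it replace both the population inequality and the bias analysis. Comparing residuals with variation among nearby inputs is an older idea from lack-of-fit testing \citep{christensen1989}.

\paragraph{Lower bounds on minimum risk.}
Taking expectations of a sample-level lower bound is a standard device in stochastic optimization \citep{mak1999}, and \citet{muller2025} use it to falsify model classes. \citet{wu2026} obtain lower confidence bounds from the minimum empirical risk. \citet{kk2026b} bound the risk of Lipschitz decoders by expected block scores. Those certificates concern a scalar target and finitely many prespecified predictor classes, and they come from constrained optimization rather than within-class variances.

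\paragraph{Concentration of sample variances.}
\citet{mp2009} show that the variance of a bounded scalar sample is self-bounding and hence concentrates about its expectation. Section~\ref{sec:single} adapts their method to pooled variances of vectors with random labels.

\subsection{Notation and basic conventions}

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_2$ for the spectral norm, and $(u)_+=\max(u,0)$. The probability simplex in $\mathbb R^C$ is $\Delta_C$, with vertices $\mathrm e^1,\dots,\mathrm e^C$. Any $u,v\in\Delta_C$ satisfy $\|u\|\le1$ and $\|u-v\|^2\le2$. Probabilities and expectations are conditional on the data used to build the representation, and the evaluation sample is independent of those data.

\subsection{Organization}

Section~\ref{sec:main} contains the complete proof. Section~\ref{sec:ext} derives the two consequences, and Section~\ref{sec:disc} compares the argument with the original.

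\section{Certifying Prediction Limits from Expected Sample Variances}
\label{sec:main}

\subsection{Evaluation law and an averaged lower bound}

Fix measurable maps $c:\mathcal X\to\{1,\dots,C\}$ and $\Phi:\mathcal X\to\Delta_C$, and any joint law for a state $x$ and its successor $x^+$. For $B\in\mathbb R^{C\times C}$ and $\kappa\ge0$, put
\[
R(B):=\E\|\Phi(x^+)-B^\top\Phi(x)\|^2,
\qquad
\mathcal D_\kappa(\Phi):=\inf_{\|B\|_2\le\kappa}R(B)^{1/2}.
\]
Draw $M$ independent pairs $(x^i,x^{+,i})$ from this law, and set $c_i=c(x^i)$, $\phi^i=\Phi(x^i)$, and $z^i=\Phi(x^{+,i})$. Let $\bar\phi_c$ and $\bar z_c$ be the means of $\phi^i$ and $z^i$ over $\{i:c_i=c\}$, chosen arbitrarily in $\Delta_C$ if this set is empty. Since a mean minimizes the sum of squared distances,
\begin{equation}
\begin{aligned}
\widehat s&:=\frac1M\sum_i\|z^i-\bar z_{c_i}\|^2
=\min_{a}\frac1M\sum_i\|z^i-a^{c_i}\|^2,\\
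\widehat t&:=\frac1M\sum_i\|\phi^i-\bar\phi_{c_i}\|^2
=\min_{a}\frac1M\sum_i\|\phi^i-a^{c_i}\|^2.
\end{aligned}
\label{eq:ls}
\end{equation}
The minima are over $a^1,\dots,a^C\in\mathbb R^C$ and are attained with every $a^c\in\Delta_C$.

\begin{proposition}[Risk bound from expected sample variances]
\label{prop:key}
For every $\kappa\ge0$,
\[
\mathcal D_\kappa(\Phi)\ge\sqrt{\E\widehat s}-\kappa\sqrt{\E\widehat t}.
\]
\end{proposition}

\begin{proof}
For random vectors $w^1,\dots,w^M$, write $N(w^i):=(\E\frac1M\sum_i\|w^i\|^2)^{1/2}$, which is an $L^2$ norm. Fix $B$ with $\|B\|_2\le\kappa$. On each sample, take $a^c=B^\top\bar\phi_c$ in the first line of~\eqref{eq:ls}. Then
\[
\sqrt{\E\widehat s}
\le N(z^i-B^\top\bar\phi_{c_i})
\le N(z^i-B^\top\phi^i)+\kappa N(\phi^i-\bar\phi_{c_i})
=R(B)^{1/2}+\kappa\sqrt{\E\widehat t}.\qedhere
\]
\end{proof}

\subsection{The three lower confidence bounds}

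Let $0<\delta<1$, and define
\[
r:=\frac{\log(2/\delta)}{M},
\qquad
\psi(u):=u+r+\sqrt{r^2+2ru}=\Bigl(\sqrt{r/2}+\sqrt{u+r/2}\Bigr)^2 .
\]
We use two standard inequalities, stated at the level $e^{-Mr}=\delta/2$.
\begin{itemize}
\item[(A)] \emph{Bounded differences} \citep{mcdiarmid1989}. Suppose that a measurable function $Z$ of $M$ independent variables changes by at most $2/M$ when one variable is replaced. Then each of the events $Z>\E Z+\sqrt{2r}$ and $Z<\E Z-\sqrt{2r}$ has probability at most $\delta/2$.
\item[(B)] \emph{Chernoff--Hoeffding lower tail} \citep{hoeffding1963,mcdiarmid1998}. If $\widehat m$ is the average of $M$ independent $[0,1]$-valued variables and $m=\E\widehat m$, then the event $\widehat m<m-\sqrt{2rm}$ has probability at most $\delta/2$. Outside it, $(\sqrt m-\sqrt{r/2})^2\le\widehat m+r/2$, and so $m\le\psi(\widehat m)$.
\end{itemize}

\begin{theorem}[Class-centered, prototype-based, and label-based certificates]
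\label{thm:main}
Fix prototypes $h^1,\dots,h^C\in\Delta_C$ before sampling, and put
\[
\widehat q_h:=\frac1{2M}\sum_i\|\phi^i-h^{c_i}\|^2,
\qquad
\widehat f:=\frac1M\sum_i\bigl(1-(\phi^i)_{c_i}\bigr)^2,
\qquad
V_\delta:=(\widehat s-\sqrt{2r})_+ .
\]
Let $U$ be any prespecified one of
\[
T^\circ_\delta:=\min\{1,\widehat t+\sqrt{2r}\},
\qquad
2Q_{h,\delta}:=2\min\{1,\psi(\widehat q_h)\},
\qquad
2F_\delta:=2\min\{1,\psi(\widehat f)\}.
\]
With probability at least $1-\delta$, simultaneously for all $\kappa\ge0$,
\begin{equation}
\boxed{\quad\mathcal D_\kappa(\Phi)\ge\bigl(\sqrt{V_\delta}-\kappa\sqrt U\bigr)_+ .\quad}
\label{eq:main}
\end{equation}
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:key}, the bound~\eqref{eq:main} holds for all $\kappa$ whenever $V_\delta\le\E\widehat s$ and $\E\widehat t\le U$. It suffices to show that each of these fails with probability at most $\delta/2$.

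\emph{Step 1: the two sample variances.}
By~\eqref{eq:ls}, each of $\widehat s$ and $\widehat t$ is a minimum over $a\in(\Delta_C)^C$ of averages with terms in $[0,2]$. Replacing one pair moves every such average, and hence the minimum, by at most $2/M$. Thus (A) applies to both. This settles $V_\delta$. It also settles $U=T^\circ_\delta$, because the choice $a=0$ shows that $\widehat t\le1$.

\emph{Step 2: prototypes and labels.}
Taking $a^c=h^c$ in~\eqref{eq:ls} gives $\widehat t\le2\widehat q_h$. Taking $a^c=\mathrm e^c$ gives $\widehat t\le2\widehat f$, because $\sum_{k\ne c}\phi_k^2\le(1-\phi_c)^2$ for $\phi\in\Delta_C$. For $\widehat m=\widehat q_h$ or $\widehat m=\widehat f$, (B) therefore gives
$\E\widehat t\le2\E\widehat m\le2\min\{1,\psi(\widehat m)\}$
except with probability at most $\delta/2$.
\end{proof}

\subsection{Recovering the original statements}

The cases $U=2F_\delta$ and $U=2Q_{h,\delta}$ are exactly the certificates in Proposition~2.2 and Corollary~2.4 of KK. For $h^c=\mathrm e^c$, Step~2 shows that $\widehat q_h\le\widehat f$, so $Q_{h,\delta}\le F_\delta$, as that corollary also asserts. Proposition~2.3 of KK is~\eqref{eq:main} with
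\[
U=T_\delta:=\min\Bigl\{1,\ \widehat t+\sqrt{2r}+\frac CM\Bigr\},
\]
and it follows because $T^\circ_\delta\le T_\delta$.

\begin{remark}[The population bound as a limit]
Let $\sigma_{\rm res}^2$ and $\tau_\Phi^2$ be the mean squared deviations of $\Phi(x^+)$ and $\Phi(x)$ from their conditional means given $c(x)$. We have $\widehat s=\frac1M\sum_i\|z^i\|^2-\frac1M\sum_i\|\bar z_{c_i}\|^2$, and likewise for $\widehat t$. The strong law and bounded convergence give $\E\widehat s\to\sigma_{\rm res}^2$ and $\E\widehat t\to\tau_\Phi^2$ as $M\to\infty$. Hence Proposition~\ref{prop:key} also implies the population bound $\mathcal D_\kappa(\Phi)\ge(\sigma_{\rm res}-\kappa\tau_\Phi)_+$ of KK (Proposition~2.1). Its two label-based relaxations follow by averaging $\widehat t\le2\widehat q_h\le2\widehat f$ with $h^c=\mathrm e^c$.
\end{remark}

\begin{remark}[Why the original route needs a bias correction]
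The original proof requires an upper confidence bound for $\tau_\Phi^2$, and $T^\circ_\delta$ is not one. Let the label be uniform, and let $\Phi(x)$ be a uniformly random vertex independent of it. Then $\tau_\Phi^2=1-1/C$. With probability at least $1-M^2/(2C)$ the sampled labels are distinct, in which case $\widehat t=0$ and $T^\circ_\delta\le\sqrt{2r}$. For large $M$ and $C\gg M^2$, the inequality $\tau_\Phi^2\le T^\circ_\delta$ therefore fails with probability close to one. The certificate is unaffected, since $\widehat s=0$ on those same samples.
\end{remark}

\section{Extending the Class-Centered Certificate}
\label{sec:ext}

\subsection{Independent trajectories}

KK (Appendix~H) extend the label-based certificate to trajectories. Their occupancy formula is specific to independent pairs. Since we do not use it, the class-centered certificate extends as well.

\begin{corollary}[Certificates from independent trajectories]
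\label{cor:traj}
Observe $M$ i.i.d.\ trajectories, the $j$th having $1\le\ell_j<\infty$ arbitrarily dependent transitions. Define $R(B)$ by drawing a trajectory and then one of its transitions uniformly. In all class means and sample averages, give each transition of trajectory $j$ weight $1/(M\ell_j)$. Then Theorem~\ref{thm:main} remains valid.
\end{corollary}

\begin{proof}
The weights sum to one, and~\eqref{eq:ls} holds for weighted means. The weighted version of $N$ is an $L^2$ norm in which the residuals of $B$ have norm $R(B)^{1/2}$, so Proposition~\ref{prop:key} holds. For fixed $a\in(\Delta_C)^C$, each trajectory contributes a number in $[0,2/M]$ to either average in~\eqref{eq:ls}. Both $\widehat q_h$ and $\widehat f$ are averages of $M$ independent $[0,1]$-valued variables. Steps~1 and~2 thus apply unchanged.
\end{proof}

\subsection{One certificate that dominates all three}
\label{sec:single}

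Return to independent pairs. To report the best of several certificates, KK divide $\delta$ among them. This division can be avoided by using one more inequality, due to \citet[Theorem~13]{maurer2006} and quoted here from \citet[Theorem~7, with $a=1$]{mp2009}.
\begin{itemize}
\item[(C)] Let $Z$ be a function of independent variables, and let $Z_k$ be its infimum over the $k$th variable. If $Z-Z_k\le1$ for all $k$ and $\sum_k(Z-Z_k)^2\le Z$, then $\Pr(\E Z-Z>u)\le\exp(-u^2/(2\E Z))$ for all $u>0$.
\end{itemize}

\begin{proposition}[A single dominating certificate]
\label{prop:single}
The conclusion of Theorem~\ref{thm:main} holds with
\[
U=W_\delta:=\min\bigl\{1,\ \widehat t+\sqrt{2r},\ 2\psi(\widehat t/2)\bigr\}.
\]
Moreover, $W_\delta\le\min\{T^\circ_\delta,2F_\delta,2Q_{h,\delta}\}$ for every sample and every $h\in(\Delta_C)^C$.
\end{proposition}

\begin{proof}
View $Z=M\widehat t/2$ as a function of the pairs $(c_i,\phi^i)\in\{1,\dots,C\}\times\Delta_C$. Then $Z_k$ is half the within-class sum of squares of the observations other than $k$. Indeed, inserting a point cannot lower this sum, by~\eqref{eq:ls}, and inserting it at a class mean leaves the sum unchanged.

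If observation $k$ is alone in its class, then $Z=Z_k$. Otherwise, let its class have $n\ge2$ members, let $b\in\Delta_C$ be the mean of the other $n-1$, and put $d=\frac12\|\phi^k-b\|^2\le1$. Since $\bar\phi_{c_k}-b=(\phi^k-b)/n$, expanding the class sum of squares about $b$ gives
\[
Z-Z_k=\Bigl(1-\frac1n\Bigr)d\le1,
\qquad
(Z-Z_k)^2\le\Bigl(1-\frac1n\Bigr)^2d=\frac12\|\phi^k-\bar\phi_{c_k}\|^2 .
\]
Summing over $k$ verifies the hypotheses of (C). Taking $u=\sqrt{2Mr\,\E Z}$ shows that $\widehat m=\widehat t/2$ satisfies the conclusion of (B); the case $\E Z=0$ is trivial. Together with Step~1, this shows that each of the events
\[
\widehat t<\E\widehat t-2\sqrt{r\,\E\widehat t},
\qquad\qquad
\widehat t<\E\widehat t-\sqrt{2r}
\]
has probability at most $\delta/2$. Both thresholds are deterministic, so one event contains the other, and their union also has probability at most $\delta/2$. Outside it, $\E\widehat t\le W_\delta$, which is what the proof of Theorem~\ref{thm:main} requires. The last assertion follows from $\widehat t/2\le\min\{\widehat f,\widehat q_h\}$ and the monotonicity of $\psi$.
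\end{proof}

For illustration, take the balanced four-state sample of KK (Section~5.5), with $M=4096$, $\delta=0.05$, $\kappa=\sqrt2$, $\widehat s=225/1024$, and $\widehat t=0$. They report $0.128$ for the class-centered bound, $0.303$ for the label-based bound, and $0.336$ when the exact prototypes are known beforehand. Here $W_\delta=4r$, which gives $0.336$ without that knowledge.

\section{Discussion}
\label{sec:disc}

\subsection{What the proof removes}

Table~\ref{tab:compare} lists the ingredients of the two proofs. Section~\ref{sec:main} adds no tool in exchange for those it drops. The saving is greatest for the class-centered certificate, which alone required the occupancy calculation.

\begin{table}[htbp]
\centering\small
\caption{Ingredients used to prove the three certificates.}
\label{tab:compare}
\begin{tabular}{@{}lll@{}}
\toprule
Ingredient & KK & Theorem~\ref{thm:main}\\
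\midrule
Population class means and their orthogonality identity & Proposition 2.1 & not used\\
Comparison $\E\widehat s\le\sigma_{\rm res}^2$ & Proposition 2.2 & not used\\
Bias of $\widehat t$ through binomial class counts & Propositions 2.3, 2.5 & not used\\
Least-squares property of sample means; triangle inequality & used & used\\
Tail inequalities (A) and (B); union bound & used & used\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Limitations}

As in KK, the maps $c$ and $\Phi$ must be fixed before evaluation. Our improvements concern finite samples only. For fixed $C$, the class-centered certificates still converge to $(\sigma_{\rm res}-\kappa\tau_\Phi)_+$, which can be smaller than $\mathcal D_\kappa(\Phi)$. Proposition~\ref{prop:single} rests on a deeper inequality than (A) or (B), so it is a strengthening and not part of the simplification.

\section{Conclusion}

The certificates of Kumar and Kargaran can be proved without estimating any population variance. The expected sample variances already satisfy the required risk inequality, and two standard tail bounds make it computable. This removes the bias analysis from the proof and the occupancy correction from the result.

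\end{document}
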